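# A Sharp Stability Bound and Limits of Consistency for Signal Sampling on Large Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A node set can determine every bandlimited graph signal and still be useless, because reconstruction from it amplifies noise. Le, Ruiz and Jegelka showed that Gaussian elimination finds a uniqueness set of $K$ nodes on graphs drawn from a well-separated graphon with $K$ low frequencies. We determine how much stability a uniqueness guarantee can carry. For every graphon bounded away from $0$ and $1$, we prove that with high probability all sets of $m\ge K$ nodes in an $n$-node sample have stability constant at least
$$m^{3/2}\,n^{-2-\frac{K-1}{m-K+1}-o(1)}.$$
This bound is attained inside every positive-measure set that is not a uniqueness set of the graphon, and hence in every block model of this class. In particular, the worst $K$-node uniqueness set then amplifies noise by $n^{K+1+o(1)}$, while the best amplifies it by order $\sqrt n$. The main tool is a smoothing theorem: the spectral embedding of a dense random graph behaves like a continuous random variable at every polynomially small scale.

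## 1 Introduction

Signals on large networks are often observed at only a few nodes. When a signal lies in a known low-dimensional space, these observations can determine it everywhere. Choosing the nodes is expensive, so one would like to choose them once for a whole family of similar graphs.

**Graphons and consistency.** Le et al. (2024) carry out this program for graphs drawn from a graphon. They define uniqueness sets of a graphon and certify them by a Poincaré inequality. They also prove consistency results: for a well-separated mixture of $K$ components, properly pivoted Gaussian elimination picks one node per component, and these nodes form a uniqueness set of large sampled graphs. The success probability depends on the separation.

**Uniqueness and stability.** Uniqueness says that a submatrix of the eigenvector matrix has full column rank. The reconstruction error is governed by the least singular value of that submatrix, which we call the *stability constant*.

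**Problem 1.** *How small can the stability constant of a uniqueness set be on a large graph drawn from a graphon? Does uniqueness on all large graphs force uniqueness on the graphon?*

**Current limitations.** The Poincaré inequality certifies no set of $o(n)$ nodes on these graphs (Section 5). Comparison with the graphon gives no lower bound when the limiting submatrix is singular. In that case stability is decided by fluctuations far below the resolution of a central limit theorem.

**Contributions.** We solve Problem 1 for graphons bounded away from $0$ and $1$, at a fixed bandwidth and up to factors $n^{o(1)}$.

1. We prove a lower bound on the stability of all node sets simultaneously (Theorem 1). It needs no separation, smoothness or finite rank.
2. We show that the bound is attained at every sample size, from $K$ to a constant fraction of $n$, as soon as some set of positive measure fails to be a graphon uniqueness set (Theorem 2).
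3. We deduce that consistency cannot be extended from well-chosen uniqueness sets to arbitrary ones (Corollary 1).
4. We prove that, after an arbitrarily small polynomial perturbation, boundedly many rows of the spectral embedding have a joint density of essentially optimal height (Theorem 3).

### 1.1 Related Work

**Graph and graphon sampling.** Uniqueness sets on graphs are due to Pesenson (2008). Chen et al. (2015) and Anis et al. (2016) give rank criteria and selection algorithms. Chen et al. also test the rank of randomly chosen submatrices numerically on Erdős–Rényi graphs. Besides Le et al. (2024), graphon sampling is studied by Parada-Mayorga and Ribeiro (2024) and by Führ and Ghandehari (2025). These works transfer good sampling schemes between a limit and its approximants. Our bounds also cover sets that are degenerate in the limit.

**Minors and delocalization.** Emmrich (2023) shows that a large Galois group forces all minors of an eigenvector matrix to be nonzero, without estimating their size. Rudelson and Vershynin (2016) bound from below the mass of a random matrix eigenvector on every set of $m$ coordinates. For discrete entries, their stated theorem needs $m\gtrsim n^{6/7}$ and gives at best $(m/n)^6$. Nguyen et al. (2017) give polynomial bounds for single coordinates. Eldan et al. (2017) and Christoffersen et al. (2025) treat graph Laplacians on sets of linear size. The factor $m^{3/2}$ in our bound is the familiar one for a Gaussian vector. The exponent $(K-1)/(m-K+1)$ arises from minimizing over a subspace, and is analogous to the exponent of the smallest triangle among independent random points (Grimmett and Janson, 2003).

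**Connections with local limit theorems.** Tang and Priebe (2018) prove a central limit theorem for Laplacian embeddings. The closest result to Theorem 3 that we know is by Xie and Zhang (2024). They show that the second-order term of an eigenvector entry smooths its distribution enough for an Edgeworth correction. We need such smoothing at every order, jointly over several nodes. We use the decoupling and Taylor expansion method that Berkowitz (2018) and Sah and Sawhney (2022) developed for subgraph counts, following Gilmer and Kopparty (2016). An eigenvector entry is not a polynomial of bounded degree. We therefore let the number of decoupling steps depend on the frequency, as in van der Corput's method.

## 2 Preliminaries

### 2.1 Graph Signal Processing

**Setup.** A graph $G_n$ on $[n]$ has adjacency matrix $A$, degree matrix $D$ and normalized Laplacian $\bar L=I-D^{-1/2}AD^{-1/2}$. Inverses of $D$ are pseudoinverses if there are isolated nodes. The Paley–Wiener space $PW_\lambda(G_n)$ is spanned by the eigenvectors of $\bar L$ with eigenvalue at most $\lambda$.

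**Stability.** For $S\subseteq[n]$, define
$$\sigma_n(S)=\min\{\|x_S\|:\ x\in PW_\lambda(G_n),\ \|x\|=1\}.$$
The set $S$ is a *uniqueness set* exactly when $\sigma_n(S)>0$. In that case, least-squares reconstruction from $S$ has operator norm $1/\sigma_n(S)$.

### 2.2 Graphon Signal Processing

**Graphons.** A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. Draw independent uniform *labels* $\omega_1,\omega_2,\ldots\in[0,1]$, and join $i\ne j$ independently with probability $W(\omega_i,\omega_j)$. From now on, $G_n$ is the graph on the first $n$ nodes.

**Bandlimited signals.** Let $d(u)=\int W(u,v)\,dv$. The graphon Laplacian is the identity minus the integral operator with kernel $\bar W(u,v)=W(u,v)/\sqrt{d(u)d(v)}$. Its eigenfunctions with eigenvalue at most $\lambda$ span $PW_\lambda(W)$. A measurable set is a *graphon uniqueness set* if no nonzero element of $PW_\lambda(W)$ vanishes almost everywhere on it.

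**Standing assumption.** We fix $W$ with $\eta\le W\le1-\eta$ for some $\eta>0$. We fix $\lambda\in(0,1)$ that is not an eigenvalue of the graphon Laplacian. The dimension $K=\dim PW_\lambda(W)$ is finite by compactness. We assume $K\ge2$ and write $p=K-1$.

## 3 Stability Theory for Sampled Graphs

Unstable node sets will come from the following regions of the graphon.

**Definition 1 (Blind set).** A measurable $B\subseteq[0,1]$ is *blind* if it has measure $|B|>0$ and is not a graphon uniqueness set.

Blind sets exist exactly when the graphon sampling problem is nontrivial, since otherwise every set of positive measure solves it. In a block model, each block is blind.

We next describe stability geometrically. Choose an eigenbasis $\sqrt d f_0,\ldots,\sqrt d f_p$ of $PW_\lambda(W)$ with $f_0=1$. Then
$$\int W(u,v)f_j(v)\,dv=\mu_j\,d(u)f_j(u),\qquad \mu_0=1,\quad 1-\lambda<\mu_j\le1. \tag{1}$$
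We take the versions of the $f_j$ for which (1) holds everywhere; these are bounded. Put $M=\operatorname{diag}(\mu_1,\ldots,\mu_p)$, and let $\Phi\in\mathbb R^{n\times p}$ have entries $\Phi_{ij}=f_j(\omega_i)$.

**Definition 2 (Spectral embedding).** Let $\Pi$ be the spectral projector of $P=D^{-1}A$ for its eigenvalues in $[1-\lambda,1]$. The embedding of node $i$ is the row $Z_i\in\mathbb R^p$ of $Z=\Pi\Phi$.

Appendix B shows that, with probability $1-n^{-\omega(1)}$, for all $i$ and $S$,
$$Z_i=\Phi_i+O(n^{-1/2}\log n),\qquad \sigma_n(S)\asymp n^{-1/2}\,s_{\min}\big([\mathbf 1\ \ Z]_S\big). \tag{2}$$
Here $s_{\min}(H)=\min_{\|a\|=1}\|Ha\|$, and the subscript $S$ selects rows. Thus $S$ is unstable when its embedded points lie near a common affine hyperplane. The best set of $K$ nodes has $\sigma_n\asymp n^{-1/2}$.

A heuristic predicts the worst set. Points with labels in a blind set lie within about $n^{-1/2}$ of one hyperplane. If their fluctuations were independent and continuous, $m$ of them would lie within $\delta n^{-1/2}$ of some hyperplane with probability about $\delta^{m-p}$. Among $n^m$ sets, the least $\delta$ would be about $n^{-m/(m-p)}$.

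The obstacle is that the graph is discrete. Changing one edge at $i$ can move $Z_i$ by order $1/n$, and we must resolve distances as small as $n^{-K-1/2}$.

## 4 Main Results

### 4.1 The worst-case stability of uniqueness sets

For $m\ge K$, write
$$\rho(n,m)=m^{3/2}\,n^{-2-\frac{K-1}{m-K+1}}.$$

**Theorem 1 (Lower bound).** *Fix $\varepsilon>0$.*

*(a) Fix $m\ge K$ and $Q\ge1$. For all large $n$, every set $S$ of $m$ nodes, which may depend on the labels but not on the edges, satisfies*
$$\mathbb P\big(\sigma_n(S)\le\delta/n\big)\le n^{\varepsilon}\delta^{\,m-K+1}+n^{-Q}\qquad\text{for all }\delta\ge0.$$

*(b) With probability tending to one, $\sigma_n(S)\ge n^{-\varepsilon}\rho(n,|S|)$ for all $S\subseteq[n]$ with $|S|\ge K$.*

The proof is in Appendix D. The next result, proved in Appendix E, shows that the exponent in (b) cannot be improved.

**Theorem 2 (Matching examples).** *Let $B$ be blind and fix $\varepsilon>0$. With probability tending to one, for every $m$ with $K\le m\le|B|n/2$ there is a set $S$ of $m$ nodes, all with labels in $B$, such that $\sigma_n(S)\le n^{\varepsilon}\rho(n,m)$.*

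For a graphon with a blind set, the two theorems give the following values, up to factors $n^{o(1)}$.

| Sample size $m$ | $K$ | $K+1$ | $2K-2$ | $1\ll m\le\lvert B\rvert n/2$ |
|---|---|---|---|---|
| Worst $\sigma_n(S)$ | $n^{-K-1}$ | $n^{-(K+3)/2}$ | $n^{-3}$ | $m^{3/2}n^{-2}$ |

The exponents depend on the graphon only through $K$. We also obtain a negative answer to the second question of Problem 1.

**Corollary 1 (Limits of consistency).** *Almost surely, for all large $n$, every set of $K$ nodes is a uniqueness set of $G_n$. In particular, this holds for the set $S$ of the first $K$ nodes with labels in a blind set $B$, although $B$ is not a graphon uniqueness set. For this $S$, $\log\sigma_n(S)/\log n\to-1$ in probability.*

Under our standing assumption, the uniqueness conclusion of Le et al. (2024, Section 4.2) therefore needs neither separation nor a selection algorithm. For the same reason, it cannot by itself imply uniqueness in the limit, or any stability beyond $n^{-K-1+o(1)}$.

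### 4.2 Smoothness of the spectral embedding

Both theorems rest on one estimate. Fix $Q\ge1$, let $\Xi_1,\ldots,\Xi_n$ be independent standard Gaussian vectors in $\mathbb R^p$, independent of the graph and labels, and set
$$X_i=\sqrt n\,(Z_i-\Phi_i)+n^{-Q}\,\Xi_i. \tag{3}$$

**Theorem 3 (Smoothing at all polynomial scales).** *Fix $\ell,Q\ge1$ and $\varepsilon>0$. With probability $1-n^{-\omega(1)}$ over the labels, the following holds for every set $S$ of $\ell$ nodes. Given the labels, the density of $X_S$ on $\mathbb R^{\ell p}$ is at most $n^\varepsilon$ and has Lipschitz constant at most $n^{1/2+\varepsilon}$.*

The exponents do not depend on $Q$. The Gaussian term only lets us speak of a density, and the smoothness comes from the graph.

The mechanism is that a path of $k$ edges starting at $i$ has a joint effect of order $n^{-k}$ on $Z_i$. The paths through $k$ layers of $b$ nodes together contribute noise of size $(\sqrt b/n)^k$. By choosing $k$ and $b$, we can match any polynomial scale below $n^{-1-\varepsilon}$, and decoupling isolates this contribution. The proof is in Appendix C.

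## 5 Consequences for Algorithms

**Pivoting.** Run Gaussian elimination on the $n\times K$ eigenvector matrix, always taking the first available nonzero pivot. By Corollary 1, the first $K$ rows are eventually independent, so the algorithm returns nodes $1,\ldots,K$. With $K$ equal blocks, these nodes meet all blocks with probability $K!/K^K$, however well separated the blocks are. The requirement of proper pivoting in Le et al. (2024) thus cannot be dropped.

**Oversampling.** With $K$ nodes, the worst noise amplification has an exponent that grows linearly in $K$. With $2K-1$ nodes it is below $n^3$ for every choice of nodes, with probability tending to one.

**Poincaré certificates.** Suppose $\|x\|\le\Lambda\|\bar Lx\|$ for all $x$ vanishing on $S$, where $\lambda<1/\Lambda$. Take $x=D^{1/2}\mathbf 1_{S^c}$. Then $\bar Lx=-\bar LD^{1/2}\mathbf 1_S$, so $\lambda^2\operatorname{vol}(S^c)\le4\operatorname{vol}(S)$, where $\operatorname{vol}$ is the sum of degrees. All degrees have order $n$, so $|S|=\Omega(n)$. Theorem 1 is therefore out of reach of this certificate for all $m=o(n)$.

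**Scope.** We do not treat sparse graphs or growing $K$, and we do not determine the factors $n^{o(1)}$. Without a blind set, the worst case can be better than $\rho(n,m)$; see Appendix F.

## References

- A. Anis, A. Gadde, A. Ortega. Efficient sampling set selection for bandlimited graph signals using graph spectral proxies. *IEEE Trans. Signal Process.*, 2016.
- R. Berkowitz. A local limit theorem for cliques in $G(n,p)$. arXiv:1811.03527, 2018.
- S. Chen, R. Varma, A. Sandryhaila, J. Kovačević. Discrete signal processing on graphs: sampling theory. *IEEE Trans. Signal Process.*, 2015.
- N. Christoffersen, K. Luh, H. H. Nguyen, J. Wang. Eigenvalue gaps of the Laplacian of random graphs. arXiv:2501.00234, 2025.
- R. Eldan, M. Rácz, T. Schramm. Braess's paradox for the spectral gap in random graphs and delocalization of eigenvectors. *Random Structures Algorithms*, 2017.
- T. Emmrich. Chebotarëv's nonvanishing minors for eigenvectors of random matrices and graphs. arXiv:2304.12075, 2023.
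- H. Führ, M. Ghandehari. Consistent sampling of Paley-Wiener functions on graphons. arXiv:2502.05691, 2025.
- J. Gilmer, S. Kopparty. A local central limit theorem for triangles in a random graph. *Random Structures Algorithms*, 2016.
- G. Grimmett, S. Janson. On smallest triangles. *Random Structures Algorithms*, 2003.
- T. Le, L. Ruiz, S. Jegelka. A Poincaré inequality and consistency results for signal sampling on large graphs. *ICLR*, 2024. arXiv:2311.10610.
- L. Lovász. *Large Networks and Graph Limits*. AMS, 2012.
- H. Nguyen, T. Tao, V. Vu. Random matrices: tail bounds for gaps between eigenvalues. *Probab. Theory Related Fields*, 2017.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge, 2014.
- A. Parada-Mayorga, A. Ribeiro. Sampling and uniqueness sets in graphon signal processing. arXiv:2401.06279, 2024.
- I. Pesenson. Sampling in Paley-Wiener spaces on combinatorial graphs. *Trans. Amer. Math. Soc.*, 2008.
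- M. Rudelson, R. Vershynin. No-gaps delocalization for general random matrices. *Geom. Funct. Anal.*, 2016.
- A. Sah, M. Sawhney. Local limit theorems for subgraph counts. *J. London Math. Soc.*, 2022.
- M. Tang, C. Priebe. Limit theorems for eigenvectors of the normalized Laplacian for random graphs. *Ann. Statist.*, 2018.
- T. Tao, V. Vu. *Additive Combinatorics*. Cambridge, 2006.
- R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
- F. Xie, Y. Zhang. Higher-order entrywise eigenvectors analysis of low-rank random matrices: bias correction, Edgeworth expansion, and bootstrap. arXiv:2401.15033, 2024.

## Appendix A. Extra Notation

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$. Constants $c,C>0$ may depend on $W,\lambda,B$ and other fixed parameters. They never depend on $n$, the labels or the chosen nodes. We always take $n$ large.

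For matrices, $O(\cdot)$ is entrywise and $\|\cdot\|$ is the operator norm. When discussing the laws of $Z_S$ and $X_S$, we regard them as Euclidean vectors. Put $\kappa=n^{-1/2}\log n$ and $d_v=d(\omega_v)$. Let $\bar A$ be the expectation of $A$ given the labels.

## Appendix B. Additional Background

Besides the Hoeffding, Chernoff and Paley–Zygmund inequalities, we use four standard facts.

- **(F1)** Fix a graphon $U$, an index $j$ and $\varepsilon>0$. Form the matrix with entries $U(\omega_u,\omega_v)/n$ off the diagonal and zero on it. W.o.p., its $j$th largest eigenvalue is within $\varepsilon$ of the $j$th largest positive eigenvalue of the kernel $U$, read as $0$ if there is none. This combines the second sampling lemma with continuity of eigenvalues in cut distance (Lovász, 2012, Chapters 10–11).
- **(F2)** A symmetric matrix with independent centered entries in $[-1,1]$ on and above the diagonal has norm $O(\sqrt n)$ w.o.p. (Vershynin, 2018, Section 4.4).
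- **(F3)** Esseen's inequality: for fixed $p,R,c$, a random vector $V\in\mathbb R^p$ satisfies $\mathbb P(\|V\|\le R)\le C\int_{\|t\|\le c}|\mathbb Ee^{i\langle t,V\rangle}|\,dt$ (Tao and Vu, 2006, Section 7.3).
- **(F4)** Hypercontractivity: a polynomial $F$ of degree at most $J$ in independent bits with means in $[\eta,1-\eta]$ satisfies $\|F\|_{L^q}\le C(J,q,\eta)\|F\|_{L^2}$ for $2\le q<\infty$ (O'Donnell, 2014, Chapter 10).

Let $\mathcal A(\alpha)$ be the set of symmetric $A\in[0,1]^{n\times n}$ with zero diagonal such that $\|A-\bar A\|\le\alpha n$ and
$$\Big|\frac1n\sum_uA_{vu}f_j(\omega_u)-\mu_jd_vf_j(\omega_v)\Big|\le\alpha\qquad(v\in[n],\ 0\le j\le p).$$
Call the labels *typical* if the following hold.

- **(T1)** The matrix $\bar N=(\bar A_{uv}/(n\sqrt{d_ud_v}))$ has exactly $K$ eigenvalues above $1-\lambda$, and none within $c$ of $1-\lambda$.
- **(T2)** $s_{\min}([\mathbf 1\ \ \Phi])\ge c\sqrt n$.
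- **(T3)** $\bar A\in\mathcal A(\kappa)$.
- **(T4)** If a blind set $B$ has been fixed, it contains at least $3|B|n/4$ labels.

The labels are typical w.o.p. Indeed, (T1) follows from (F1) for the graphon $\eta\bar W$. The others follow from Hoeffding's inequality, using linear independence of the $f_j$ for (T2) and equation (1) for (T3).

**From now on we condition on typical labels.** The edges are then independent, and (F2) and Hoeffding's inequality give $A\in\mathcal A(2\kappa)$ w.o.p.

Let $\Gamma\subset\mathbb C$ be the circle with diameter $[1-\lambda,2]$. It encloses every $\mu_j$ and does not enclose $0$. Write $R(z)=(z-P)^{-1}$ and $h(z)=R(z)\Phi$.

**Lemma 1.** *There is a constant $\alpha_0>0$ such that, for $\kappa\le\alpha\le\alpha_0$, $A\in\mathcal A(\alpha)$ and $z\in\Gamma$, the matrix $P$ has exactly $K$ eigenvalues inside $\Gamma$ and*
$$R(z)=z^{-1}I+O(1/n),\qquad h(z)=\Phi(z-M)^{-1}+O(\alpha),\qquad Z=\Phi+O(\alpha).$$
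*Moreover, $\sigma_n(S)\asymp n^{-1/2}s_{\min}([\mathbf 1\ \ Z]_S)$ for every $S$.*

*Proof.* The condition for $j=0$ gives $D_{vv}=n(d_v+O(\alpha))$. Hence $\|D^{-1/2}AD^{-1/2}-\bar N\|=O(\alpha)$. The matrix $P$ is similar to $D^{-1/2}AD^{-1/2}$ through $D^{1/2}$, which has bounded condition number. For small $\alpha_0$, (T1) gives the eigenvalue count and $\|R(z)\|=O(1)$.

The entries of $P$ are $O(1/n)$, so its rows and columns have norm $O(n^{-1/2})$. The first estimate now follows from
$$R=z^{-1}I+z^{-2}P+z^{-2}PRP.$$
In particular, $R$ has bounded absolute row sums. Since $P\Phi-\Phi M=O(\alpha)$, the second estimate follows from
$$h=\Phi(z-M)^{-1}+R\,(P\Phi-\Phi M)(z-M)^{-1}.$$
The third follows from $Z=\frac1{2\pi i}\oint_\Gamma h\,dz$.

By (T2), for small $\alpha_0$ all singular values of $[\mathbf 1\ \ Z]$ have order $\sqrt n$. Its $K$ columns lie in the range of $\Pi$, so they form a basis of it. The last claim follows because $PW_\lambda(G_n)=D^{1/2}\operatorname{range}\Pi$. ∎

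This proves (2). The entries of $[\mathbf 1\ \ Z]$ are bounded, and by Cauchy–Binet one of its $K\times K$ minors has absolute value at least $c$. So the best $K$-set has $\sigma_n\asymp n^{-1/2}$.

We redefine $Z=\Phi$ when $A\notin\mathcal A(\alpha_0)$. This changes probabilities by $n^{-\omega(1)}$. Because of the Gaussian term in (3), it also changes the density of $X_S$ and its gradient by only $n^{-\omega(1)}$.

## Appendix C. Proof of the Smoothing Theorem

Throughout this appendix, $|S|=\ell$ is fixed.

### C.1 The scale of one edge

**Lemma 2.** *The probability that $Z_S$ lies in a given ball of radius $1/n$ is $O(n^{-\ell p/2})$.*

*Proof.* Let $(\zeta_s)_{s\in S}$ be the center. We may assume it is bounded, since $Z$ is. Obtain $A^\circ$ from $A$ by replacing the rows and columns in $S$ with those of $\bar A$. It is independent of the edges meeting $S$. If $A\in\mathcal A(2\kappa)$, then $A^\circ\in\mathcal A(3\kappa)$. We mark quantities computed from $A^\circ$ with a circle.

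Suppose $A\in\mathcal A(2\kappa)$, and put $Y=\frac1{2\pi i}\oint_\Gamma z^{-1}h\,dz$. Since $Ph=zh-\Phi$, we have $PY=Z$. Lemma 1 gives $Y^\circ=\Phi M^{-1}+O(\kappa)$.

Next, $h-h^\circ=R(P-P^\circ)h^\circ$. The rows of $(P-P^\circ)h^\circ$ are $O(1)$ on $S$ and $O(1/n)$ elsewhere. By Lemma 1, $Y_v-Y_v^\circ=O(1/n)$ for $v\notin S$. If $Z_S$ lies in the ball, then $\sum_vA_{sv}(Y_v-\zeta_s)=D_{ss}(Z_s-\zeta_s)=O(1)$. Therefore
$$\sum_{v\notin S}A_{sv}(Y^\circ_v-\zeta_s)=O(1)\qquad\text{for all }s\in S. \tag{4}$$

Now condition only on $A^\circ$, assumed to lie in $\mathcal A(3\kappa)$. The $\ell$ sums in (4) are independent and have bounded coefficients. For $\|t\|\le c$, each has characteristic function of modulus at most
$$\exp\Big(-c\sum_{v\notin S}\langle t,Y_v^\circ-\zeta_s\rangle^2\Big)\le\exp(-c'n\|t\|^2),$$
where we used (T2). By (F3), each condition in (4) has probability $O(n^{-p/2})$. ∎

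### C.2 Derivatives of the embedding

On $\mathcal A(\alpha_0)$, the contour formula makes $Z$ a smooth function of the variables $A_e$, one for each unordered pair $e$. For a set $E$ of pairs, let $\partial_E$ differentiate once in each of them. View $E$ as a graph without isolated nodes, and let $c_s(E)$ count its components that do not contain $s$.

**Lemma 3.** *Fix $k\ge1$. Let $|E|=k$ and $A\in\mathcal A(\alpha)$, with $\kappa\le\alpha\le\alpha_0$. Then $\partial_EZ_s=O(n^{-k-c_s(E)})$. If $E$ is a path $s=v_0,v_1,\ldots,v_k$, then*
$$n^k\,\partial_EZ_s=\frac{\Phi_{v_k}M^{-k}-\Phi_{v_{k-1}}M^{1-k}}{d_{v_0}\cdots d_{v_{k-1}}}+O(\alpha). \tag{5}$$

*Proof.* Let $\mathcal G=(zD-A)^{-1}=RD^{-1}$. By Lemma 1, $\mathcal G=(zD)^{-1}+O(n^{-2})$. Put $D_e=\partial_eD$ and $H_e=\partial_e(A-zD)$. These matrices are bounded, do not depend on $A$, and are supported on $e\times e$. Differentiating $(zD-A)h=D\Phi$ repeatedly gives
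$$\partial_Eh=\sum_{(e_1,\ldots,e_k)}\mathcal GH_{e_1}\mathcal G\cdots H_{e_{k-1}}\mathcal G\,(H_{e_k}h+D_{e_k}\Phi),$$
where the sum is over orderings of $E$.

Row $s$ is a sum of $O(1)$ products, each containing $k$ entries of $\mathcal G$. Every such entry is $O(1/n)$. Entering a component that does not contain $s$ for the first time requires an off-diagonal entry, which is $O(n^{-2})$. This proves the first claim.

For a path, replace each $\mathcal G$ by $(zD)^{-1}$, at cost $O(n^{-k-1})$. A nonzero product must now use the edges in path order, and must cross each of the first $k-1$. Hence
$$\partial_Eh_s=\frac{h_{v_k}-zh_{v_{k-1}}+\Phi_{v_{k-1}}}{z^k\prod_{j<k}D_{v_jv_j}}+O(n^{-k-1}).$$
By Lemma 1, the numerator is $(\Phi_{v_k}-\Phi_{v_{k-1}}M)(z-M)^{-1}+O(\alpha)$. Integrating over $\Gamma$ gives (5). ∎

### C.3 All finer scales

**Proposition 1.** *Fix $0<\varepsilon<1/6$ and $C_0>2$. Let $t_s\in\mathbb R^p$ for $s\in S$, and put $\tau=\max_s\|t_s\|$ and $F=\sum_{s\in S}Z_st_s$. Uniformly for $n^{1+\varepsilon}\le\tau\le n^{C_0}$, we have $|\mathbb Ee^{iF}|\le n^{-\omega(1)}$.*

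*Proof.* **Step 1: Choose the layers.** Put $\gamma=\varepsilon/4$ and write $\tau=n^{a+\gamma}$, so that $a\ge1+3\gamma$. Set
$$k=\lceil8a/7\rceil,\qquad b=\lceil n^{2-2a/k}\rceil.$$
Then $2\le k=O(1)$ and $a/k\le7/8$. If $k=2$, then $2-2a/k\le1-3\gamma$. If $k\ge3$, then $a/k>7/12$, so $2-2a/k<5/6<1-3\gamma$. Thus
$$n^{1/4}\le b\le2n^{1-3\gamma},\qquad \tau(\sqrt b/n)^k\asymp n^\gamma. \tag{6}$$

Fix $s\in S$ with $\|t_s\|=\tau$. Define $g=\Phi M^{-k}t_s$ and $g'=\Phi M^{1-k}t_s$; their entries are $O(\tau)$. By (T2), the vector $g$ is at distance at least $c\tau\sqrt n$ from every constant vector. So at least $cn$ of its entries differ from its median by at least $c\tau$. Hence there are two sets of at least $cn$ nodes such that the values of $g$ on one exceed those on the other by at least $c\tau$.

Choose a set $V_k$ of $b$ nodes outside $S$, split as evenly as possible between these two sets. Then
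$$\#\{v\in V_k:|g(v)-x|\ge c\tau\}\ge\lfloor b/2\rfloor\qquad\text{for every }x\in\mathbb R. \tag{7}$$
Let $V_0=\{s\}$, and choose disjoint $b$-sets $V_1,\ldots,V_{k-1}$ outside $S\cup V_k$. Let $\mathcal E_j$ consist of all pairs between $V_{j-1}$ and $V_j$, and put $\mathcal E=\bigcup_j\mathcal E_j$.

Condition on the edges outside $\mathcal E$. W.o.p., some assignment on $\mathcal E$ puts $A$ in $\mathcal A(2\kappa)$, and we assume this. Each node meets at most $2b$ pairs of $\mathcal E$. Therefore *every* assignment in $[0,1]^{\mathcal E}$ puts $A$ in $\mathcal A(\alpha)$, with $\alpha=Cn^{-3\gamma}$.

**Step 2: Truncate to a polynomial.** Write the orthogonal expansion
$$F=\sum_{E\subseteq\mathcal E}F_E\chi_E,\qquad \chi_E=\prod_{e\in E}(A_e-\bar A_e).$$
Let $\Delta_EF$ be the mixed difference of $F$ in the bits of $E$. It is the integral of $\partial_EF$ over $[0,1]^E$, and $F_E=\mathbb E\Delta_EF$.

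Put $w(E)=|E|+c_s(E)$. No other node of $S$ meets $\mathcal E$, so Lemma 3 gives $\Delta_EF=O(\tau n^{-w(E)})$ for nonempty $E$ of bounded size. The graph $E$ has at most $w(E)$ nodes other than $s$. Thus only $O(b^j)$ sets have $w(E)=j$. By (6), for each fixed $j\ge k$,
$$\sum_{w(E)=j}\mathbb E(\Delta_EF)^2\le C\tau^2(b/n^2)^j\le Cn^{2\gamma-(j-k)}. \tag{8}$$

For fixed $J\ge k$, let $F^{\le J}$ be the part of $F$ of degree at most $J$. Since $\Delta_EF=\sum_{E'\supseteq E}F_{E'}\chi_{E'\setminus E}$, orthogonality gives
$$\mathbb E(F-F^{\le J})^2\le\sum_{|E|=J+1}\mathbb E(\Delta_EF)^2\le Cn^{2\gamma+k-J-1}.$$
As $J$ is arbitrary, it suffices to prove the proposition for each $F^{\le J}$.

**Step 3: Decouple.** Take independent copies $A^{(0)},A^{(1)}$ of the bits on $\mathcal E$. For a function $H$ of these bits, put
$$\mathcal DH=\sum_{\iota\in\{0,1\}^k}(-1)^{\iota_1+\cdots+\iota_k}H\big(A^{(\iota_1)}_{\mathcal E_1},\ldots,A^{(\iota_k)}_{\mathcal E_k}\big).$$
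Applying Cauchy–Schwarz once for each $\mathcal E_j$ gives $|\mathbb Ee^{iH}|^{2^k}\le|\mathbb Ee^{i\mathcal DH}|$.

We have $\mathcal D\chi_E=0$ unless $E$ meets every $\mathcal E_j$. A set that does so has $w(E)\ge k$, with equality exactly when it is a path $v_0,\ldots,v_k$ with $v_j\in V_j$. For such a path, $\mathcal D\chi_E=\prod_{e\in E}\xi_e$, where $\xi=A^{(0)}-A^{(1)}$. Write $\mathcal DF^{\le J}=\Lambda+\mathcal R$, with
$$\Lambda=n^{-k}\sum_{v_1\in V_1,\ldots,v_k\in V_k}\big(g(v_k)-g'(v_{k-1})\big)\prod_{j=1}^k\frac{\xi_{v_{j-1}v_j}}{d_{v_{j-1}}}.$$

By (5), each path coefficient in $\Lambda$ differs from $F_E$ by $O(\alpha\tau n^{-k})$. This includes the other nodes of $S$, which contribute $O(\tau n^{-k-1})$. All other surviving sets have $w(E)>k$. Using $\|\mathcal DH\|_{L^2}\le2^k\|H\|_{L^2}$, (6) and (8), we get
$$\mathbb E\mathcal R^2\le C(\alpha^2n^{2\gamma}+n^{2\gamma-1})\le Cn^{-4\gamma}.$$

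For a fixed integer $q\ge2$, replace $e^{i\mathcal R}$ by $\sum_{j<q}(i\mathcal R)^j/j!$. By (F4), the expected error is $O(n^{-2\gamma q})$, and $q$ is arbitrary. This Taylor polynomial has bounded degree in the bits. It has $n^{O(1)}$ monomials, each with coefficient $n^{O(1)}$. It therefore suffices to prove
$$|\mathbb Ee^{i\Lambda}|\le n^{-\omega(1)}\quad\text{after fixing both bits on any }O(1)\text{ pairs.} \tag{9}$$

**Step 4: Propagate through the layers.** Each unfixed $\xi_e$ is symmetric, lies in $\{-1,0,1\}$, and is nonzero with probability at least $2\eta(1-\eta)$. Define
$$y_0(s)=1,\qquad y_j(v)=\sum_{u\in V_{j-1}}y_{j-1}(u)\,\xi_{uv}/d_u\quad(v\in V_j).$$
We claim that w.o.p., for $1\le j\le k-1$,
$$\max_v|y_j(v)|\le(C\log n)^jb^{(j-1)/2},\qquad \#\{v:|y_j(v)|\ge cb^{(j-1)/2}\}\ge cb. \tag{10}$$

For $j=1$, this is Chernoff's inequality. For $j\ge2$, condition on the earlier layers and assume (10) for them. The $y_j(v)$ are then independent, and Hoeffding's inequality gives the upper bound. If $v$ meets no fixed pair, then $y_j(v)$ is centered and has variance at least $cb^{j-1}$. Its fourth moment is at most a constant times its squared variance. The Paley–Zygmund and Chernoff inequalities give the second bound, since $b\ge n^{1/4}$.

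Finally, condition on the first $k-1$ layers, assuming (10). Then
$$\Lambda=\sum_{u\in V_{k-1},\,v\in V_k}\beta_{uv}\xi_{uv},\qquad \beta_{uv}=n^{-k}y_{k-1}(u)\big(g(v)-g'(u)\big)/d_u.$$
By (6), $\tau n^{-k}b^{(k-2)/2}\asymp n^\gamma/b$. So all $|\beta_{uv}|\le1$. By (7) and (10), at least $cb^2$ unfixed pairs have $|\beta_{uv}|\ge cn^\gamma/b$. For an unfixed pair and $|\beta|\le1$, we have $|\mathbb Ee^{i\beta\xi_e}|\le e^{-c\beta^2}$. The conditional expectation of $e^{i\Lambda}$ thus has modulus at most $\exp(-cn^{2\gamma})$. This proves (9). ∎

### C.4 Proof of Theorem 3

Let $\varrho$ be the density of $X_S$ and put $q=\ell p$. Fix a small $\varepsilon'>0$ and let $T=n^{1/2+\varepsilon'}$.

Proposition 1, applied with $\varepsilon'/2$, gives $|\hat\varrho(t)|\le n^{-\omega(1)}$ for $T\le\|t\|\le n^{Q+1}$. For larger $t$, use $|\hat\varrho(t)|\le\exp(-n^{-2Q}\|t\|^2/2)$. Together these give
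$$\int_{\|t\|\ge T}(1+\|t\|)\,|\hat\varrho(t)|\,dt=o(1).$$
Choose a Schwartz function $\psi$ with $\hat\psi=1$ on the unit ball, and set $\psi_T(x)=T^q\psi(Tx)$. By Fourier inversion, $\varrho-\varrho*\psi_T$ and its gradient are uniformly $o(1)$.

By Lemma 2, $\varrho$ gives mass $O(n^{-q/2})$ to every cube of side $1/T$, since adding independent noise preserves such a bound. Summing over a tiling by these cubes and using the decay of $\psi$ yields
$$\|\varrho*\psi_T\|_\infty\le CT^qn^{-q/2}=Cn^{q\varepsilon'},\qquad \|\nabla(\varrho*\psi_T)\|_\infty\le CTn^{q\varepsilon'}.$$
Take $\varepsilon'<\varepsilon/(q+1)$. ∎

## Appendix D. Proof of the Lower Bound

Put $\tilde Z=\Phi+n^{-1/2}X$ and $L=C\log n$. W.o.p., $\|X_i\|\le L$ for all $i$, and $\tilde Z=Z+O(n^{-Q-1/2}\log n)$, where $Q$ is the exponent in (3).

*Proof of Theorem 1(a).* We prove the bound given typical labels. The case $\delta>1$ is trivial. Suppose $n^{-Q-1}\le\delta\le1$, and use (3) with exponent $Q+2$.

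Outside an event of probability $n^{-\omega(1)}$, the inequality $\sigma_n(S)\le\delta/n$ and (2) give a unit vector $(a_0,a)$ with
$$\|a_0\mathbf 1+\tilde Z_Sa\|\le C\delta n^{-1/2}.$$
Since $\tilde Z$ is bounded, $|a_j|\ge c$ for some $j\ge1$. Column $j$ of $X_S$ therefore lies within $C\delta$ of an affine subspace of $\mathbb R^m$. This subspace has dimension at most $p$ and is determined by the other columns.

By Fubini's theorem, the matrices in $[-L,L]^{m\times p}$ with this property have volume at most $CL^{mp}\delta^{m-p}$. Theorem 3 bounds the probability by $n^{o(1)}\delta^{m-p}+n^{-\omega(1)}$. For $\delta<n^{-Q-1}$, use monotonicity in $\delta$. ∎

*Proof of Theorem 1(b).* For fixed $m$, apply (a) with $\delta=n^{-m/(m-p)-\varepsilon/2}$, error exponent $\varepsilon/4$ and $Q=m+1$. A union bound over at most $n^m$ sets gives the claim, because $1+m/(m-p)=2+p/(m-p)$.

It remains to treat all $m\ge2\ell$, where $\ell$ is a fixed integer with $\varepsilon(\ell-p)\ge p+3$. Suppose that a unit bandlimited signal has norm at most $m^{3/2}n^{-2-\varepsilon}$ on some $m$-set. Then at least $m/2$ of its entries have modulus at most $\sqrt2\,mn^{-2-\varepsilon}$. Hence at least $cm^\ell$ sets of size $\ell$ have $\sigma_n\le\delta/n$, where $\delta=\sqrt{2\ell}\,(m/n)n^{-\varepsilon}$.

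Use (a) with error exponent $1$ and $Q=\ell+2$. By Markov's inequality, this event has probability at most
$$C(n/m)^\ell\big(n\,\delta^{\ell-p}+n^{-\ell-2}\big)\le Cn^{p+1-\varepsilon(\ell-p)}+Cn^{-2}=O(n^{-2}).$$
Sum over $m\le n$. ∎

*Proof of Corollary 1.* Use (a) with $m=K$, $\delta=0$ and $Q=K+2$, followed by a union bound and the Borel–Cantelli lemma. This gives the first claim.

If $B$ is blind, a nonzero combination of the $f_j$ vanishes on $B$, after removing a null set. This combination is not constant. So there are a fixed $a_0\in\mathbb R$ and a fixed unit vector $a\in\mathbb R^p$ with
$$a_0+\Phi_ia=0\qquad\text{whenever }\omega_i\in B. \tag{11}$$
By (2), $\sigma_n(S)=O(n^{-1}\log n)$ w.o.p. The matching lower bound follows from (a) with $\delta=n^{-2\varepsilon}$. ∎

## Appendix E. Proof of Theorem 2

Let $I_0=\{i\le n:\omega_i\in B\}$, and take $(a_0,a)$ from (11).

### E.1 Large sample sizes

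W.o.p., the numbers $a_0+Z_ia$ for $i\in I_0$ are all $O(\kappa)$. Sort them and form $\lfloor|I_0|/m\rfloor\ge cn/m$ disjoint groups of $m$ consecutive values. Some group $S$ has range $O(\kappa m/n)$. Adjusting $a_0$ gives $s_{\min}([\mathbf 1\ \ Z]_S)\le C\sqrt m\,\kappa m/n$. By (2),
$$\sigma_n(S)\le Cm^{3/2}n^{-2}\log n.$$
This proves the theorem simultaneously for all $m\le|B|n/2$ with $p/(m-p)\le\varepsilon/2$. Only finitely many values of $m$ remain.

### E.2 Fixed sample sizes

Fix $m\ge K$ and $0<\zeta<\min(\varepsilon,1/3)$. Use (3) with $Q=m+1$, and set
$$\delta=n^{-m/(m-p)+\zeta},\qquad \delta_0=n^{-2/3},\qquad \beta=\frac{\zeta}{2(m+1)p},\qquad\theta=n^{-\beta}.$$
Note that $\delta\le\delta_0$. We will count nearly degenerate tuples at scale $\delta_0$ by convexity. Theorem 3 will show that the normalized count barely changes at scale $\delta$.

Choose orthonormal coordinates on $\mathbb R^p$ whose last direction is $a$. Write $X_i=(X_i',y_i)$, and let $\Phi_i'$ be the first $p-1$ coordinates of $\Phi_i$. For $i\in I_0$, (11) gives $y_i=\sqrt n(a_0+\tilde Z_ia)$.

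**Step 1: Normalize the first $p-1$ coordinates.** If $p=1$, there are no such coordinates. In that case take $I=I_0$, regard $\mathbb R^0$ as a point of measure one, and call every tuple separated.

For $p\ge2$, consider the cubes $\Phi_i'+n^{-1/2}[-L,L]^{p-1}$ for $i\in I_0$. Choose a nonempty $I\subseteq I_0$, and an ellipsoid $\mathcal O$ containing all cubes indexed by $I$, so as to maximize $|I|/\operatorname{Leb}(\mathcal O)^\beta$. All the cubes fit in a ball of bounded radius, and each has volume at least $n^{-(p-1)/2}$. Comparison with $I_0$ therefore gives
$$|I|\ge n^{1-p\beta}.$$

Let $\mathcal T$ be an affine map taking $\mathcal O$ to the unit ball. Let $\mathcal Q_i$ be the image of the $i$th cube, and put $x_i=\mathcal T(\Phi_i'+n^{-1/2}X_i')$. The choices of $I$ and $\mathcal T$ depend only on the labels.

Let $\nu$ be the average over $i\in I$ of the uniform probability measures on $\mathcal Q_i$. We claim that
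$$\nu(\text{the }\theta\text{-neighborhood of any affine hyperplane})\le C\theta^{\beta/2}. \tag{12}$$
The $\mathcal Q_i$ are translates of one another, so they have a common width in the direction normal to the hyperplane.

- Suppose this width is at least $\sqrt\theta$. The normal coordinate of a uniform point of $\mathcal Q_i$ is a sum of independent uniform variables, one with range at least $\sqrt\theta/p$. So the neighborhood has probability $O(\sqrt\theta)$.
- Otherwise, every $\mathcal Q_i$ meeting the neighborhood lies in the unit ball and within $2\sqrt\theta$ of the hyperplane. These sets fit in one ellipsoid of volume $O(\sqrt\theta)$. By maximality, there are at most $C\theta^{\beta/2}|I|$ of them.

This proves (12). Call a tuple of $m$ points *separated* if each point is at distance at least $\theta$ from the affine hull of every nonempty set of at most $p-1$ others. Each such hull lies in a hyperplane. By (12), the non-separated tuples have $\nu^{\otimes m}$-measure $O(n^{-\beta^2/2})$.

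We use Theorem 3 in the following form. For $S\subseteq I$ with $|S|\le2m$, restrict the law of $(x_S,y_S)$ to the event that $x_i\in\mathcal Q_i$ for all $i\in S$. Take its density $\varrho_S$ relative to the uniform measures on the $\mathcal Q_i$ and Lebesgue measure in $y$. Then
$$\varrho_S\le n^{o(1)},\qquad \|\nabla_y\varrho_S\|\le n^{1/2+o(1)}. \tag{13}$$

**Step 2: Define the counts.** Let $\Theta=\{(w,t)\in\mathbb R^{p-1}\times\mathbb R:\|w\|\le1,\ |t|\le L+2\}$. For $r\in\{\delta,\delta_0\}$ and an ordered tuple $S$ of $m$ distinct nodes of $I$, put
$$H_r(S)=\int_\Theta\prod_{i\in S}\frac{\mathbf 1\{x_i\in\mathcal Q_i,\ |y_i-\langle w,x_i\rangle-t|\le r/2\}}{r}\,dw\,dt.$$
Let $H_r^*(S)$ equal $H_r(S)$ if $x_S$ is separated, and zero otherwise. Let $N_r=\sum_SH_r^*(S)$.

If $N_\delta>0$, then on some $S$ the $y_i$ are within $\delta/2$ of an affine function of the $x_i$. So $\tilde Z_Sa$ is within $C\delta n^{-1/2}$ of the span of $\mathbf 1$ and the other $p-1$ coordinate columns of $\tilde Z_S$. By (2), outside an event of probability $n^{-\omega(1)}$,
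$$\sigma_n(S)\le C\delta/n\le n^\varepsilon\rho(n,m).$$
It remains to show that $\mathbb P(N_\delta>0)\to1$.

**Step 3: The coarse count is large.** Work on the event that $\|X_i\|\le L$ for all $i$. For fixed $w$, let $J(t)$ count the $i\in I$ with $|y_i-\langle w,x_i\rangle-t|\le\delta_0/2$. Then
$$\int_{-L-2}^{L+2}J(t)\,dt=|I|\delta_0\ge n^{1/4}.$$
These $J(t)$ nodes form at least $(J(t)-m)_+^m$ ordered tuples. Jensen's inequality gives $\sum_SH_{\delta_0}(S)\ge c|I|^mL^{1-m}$.

For fixed $x,w,t$, the integrand of $H_r$ has integral at most one in $y$. By (12) and (13), non-separated tuples thus contribute at most $|I|^mn^{-\beta^2/2+o(1)}$ in expectation. By Markov's inequality, with probability tending to one,
$$N_{\delta_0}\ge c|I|^mL^{1-m}. \tag{14}$$

**Step 4: The fine count is close to the coarse count.** Put $U(S)=H_\delta^*(S)-H_{\delta_0}^*(S)$. We bound $\mathbb E\,U(S)U(S')$.

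First let $S$ and $S'$ be disjoint. Fix all the $x_i$ and both parameters $(w,t),(w',t')\in\Theta$. The integral in $y$ is then a sum, with signs $+,-,-,+$, of four averages of $\varrho_{S\cup S'}$. These averages are over boxes with a common center and diameter $O(\delta_0)$. By (13),
$$|\mathbb E\,U(S)U(S')|\le\delta_0\,n^{1/2+o(1)}=n^{-1/6+o(1)}.$$

Now let $S$ and $S'$ share $j\ge1$ nodes. The mixed terms in $U(S)U(S')$ are nonpositive, so it suffices to bound $\mathbb E\,H_r^*(S)H_r^*(S')$ for $r\in\{\delta,\delta_0\}$. Bound the density by (13) and integrate in $y$. Each unshared node contributes at most one. Each shared node contributes at most
$$r^{-1}\,\mathbf 1\{|\langle w-w',x_i\rangle+t-t'|\le r\}.$$

By separation, any $j'=\min(j,p)$ of the shared vectors $(x_i,1)\in\mathbb R^p$ span a parallelepiped of $j'$-dimensional volume at least $\theta^p$. For fixed $(w,t)$, the admissible $(w',t')\in\Theta$ therefore have measure at most $CL^p\theta^{-p}r^{j'}$. Hence
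$$\mathbb E\,U(S)U(S')\le n^{o(1)}\,\theta^{-p}\,\delta^{-(j-p)_+}.$$

There are $O(|I|^{2m-j})$ such pairs of tuples. For $1\le j\le m$ we have $n^{-j}\delta^{-(j-p)_+}\le n^{-\zeta}$. This is clear for $j\le p$, and for $j>p$ it follows from $(j-p)m/(m-p)\le j$. Also $\theta^{-p}(n/|I|)^j\le n^{(m+1)p\beta}=n^{\zeta/2}$. Summing over all pairs gives
$$\mathbb E(N_\delta-N_{\delta_0})^2\le|I|^{2m}\,n^{o(1)}\big(n^{-1/6}+n^{-\zeta/2}\big).$$
Markov's inequality and (14) show that $N_\delta>0$ with probability tending to one. ∎

## Appendix F. Small Examples

**A well-separated mixture.** Divide $[0,1]$ into $K$ equal blocks. Let $W=1/2$ within blocks and $W=\eta<1/2$ between them. The nontrivial nonzero eigenvalue of $\bar W$ is
$$\mu=\frac{1/2-\eta}{1/2+(K-1)\eta},$$
with multiplicity $K-1$. For $1-\mu<\lambda<1$, the space $PW_\lambda(W)$ consists of the functions that are constant on each block.

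Three kinds of $K$-node uniqueness set occur, for every fixed $\eta$ however small:

- One node from each block gives $\sigma_n\asymp n^{-1/2}$, by (2).
- The first $K$ nodes of one block give $n^{-1+o(1)}$, by Corollary 1.
- The worst $K$ nodes of that block give $n^{-K-1+o(1)}$, by Theorems 1 and 2.

**A graphon without blind sets.** Let $W(u,v)=\frac12+\frac14(2u-1)(2v-1)$ and $5/6<\lambda<1$. Then $K=2$ and $f_1(u)=2u-1$, so no set is blind. By (2), a pair with $\sigma_n\le1/n$ must have labels within $O(\kappa)$ of each other. With probability tending to one, there are at most $n^{3/2+o(1)}$ such pairs. Theorem 1(a), which was proved given the labels, and a union bound show that every pair has $\sigma_n\ge n^{-5/2-o(1)}$. This exceeds $\rho(n,2)\asymp n^{-3}$ by a power of $n$, so the blind set hypothesis in Theorem 2 cannot be removed.
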